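# Consistent Nonlinear Regression and the Geometry of Analytic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu (1981) showed that a nonlinear regression parameter can be estimated consistently only if the sum of squared differences between any two regression functions diverges along the design. We settle the converse. For every real analytic model on compact parameter and design spaces, this condition alone makes least squares weakly consistent. Indeed, the expected total squared error is bounded independently of the design and the sample size. Least squares converges almost surely when the divergence is uniformly faster than $\log\log n$, and this order is sharp. For smooth models, or unbounded designs, Wu's condition can hold while no consistent estimator exists. The proof makes the standard form of singular learning theory uniform over all designs.

## 1 Introduction

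How much information must an experiment supply before least squares finds the true parameter? For linear models the answer is classical: the smallest eigenvalue of $\sum_{i\le n}x_ix_i^{\mathsf T}$ must tend to infinity, and it may do so arbitrarily slowly (Eicker, 1963; Drygas, 1976; Lai et al., 1978). Wu (1981) identified the counterpart for a nonlinear regression function $f$:

$$D_n(w,w'):=\sum_{i=1}^n\big(f(w,x_i)-f(w',x_i)\big)^2\longrightarrow\infty\qquad\text{for all } w\ne w'. \tag{1}$$

He proved that (1) is necessary for the existence of a consistent estimator, and sufficient when the parameter space is finite. For compact parameter spaces he needed additional growth and Lipschitz conditions, which later work has exchanged for other side conditions. The one general sufficiency statement known to us (Jacob, 2010) turns out to have a counterexample.

The difficulty is that (1) lets information accumulate at unrelated rates in different directions. The loss landscape may then become increasingly degenerate, even for a regular model. Singular learning theory (SLT; Watanabe, 2009) is designed for degenerate landscapes, and Elliott et al. (2026) recently extended it to the non-identically distributed samples of reinforcement learning. Their key step is that, after a resolution of singularities, one monomial divides the loss of every sample.

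We apply this idea to Wu's problem, with the following results.

1. In Section 3, we give **a standard form that is uniform over all designs**. Its proof, in Appendix A, alternates resolution of singularities with Weierstrass division.
2. In Section 4, we deduce that **Wu's condition is sufficient for analytic models**, assuming only uncorrelated errors of bounded variance. We also obtain an almost sure error bound of order $\log\log n$.
3. In Section 5, we derive **the same criterion for maximum likelihood**, and a compression theorem for analytic losses.
4. In Section 6, we give **counterexamples**. The order $\log\log n$ cannot be lowered, and neither analyticity nor boundedness of the design can be dropped.

We compare with earlier work, and list the remaining questions, in Section 7.

## 2 Background

This section recalls the argument from SLT on which we build, and fixes the regression setting.

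### 2.1 Singular Learning Theory for Non-Identically Distributed Data

Let $G$ be an analytic population loss with minimum zero, and let $G_n$ be an average of per-sample losses with mean $G$. A resolution of singularities $\varpi$ provides local coordinates in which $G(\varpi(u))=u^{2k}$ is a monomial. If every per-sample loss is divisible by $u^k$, one obtains Watanabe's *standard form*

$$G_n(\varpi(u))=u^{2k}-n^{-1/2}u^k\xi_n(u).$$

The normalized noise $\xi_n$ is analytic even across the zero set of $G$, so its supremum can be bounded through the moments of its Taylor coefficients. Elliott et al. (2026) derive the divisibility from positivity of the summands. They then bound $\xi_n$ for independent samples drawn from a convergent sequence of distributions.

Importance weights give all their samples the same mean $G$, so one resolution serves every $n$. In our problem the population loss $D_n$ changes with $n$, and (1) may be invisible in every limit of $D_n/n$. We therefore need constants that depend on the model alone.

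### 2.2 Regression Preliminaries

Let $W\subset\mathbb R^d$ be the parameter space and $X\subset\mathbb R^m$ the design space. A *design* is any deterministic sequence $x_1,x_2,\ldots$ in $X$. We observe

$$y_i=f(w_0,x_i)+e_i,$$

where $w_0\in W$ is unknown. Throughout, the errors are centered and uncorrelated, with variances at most $\sigma^2$, where $0<\sigma<\infty$.

The *least squares estimator* $\hat w_n$ is any measurable minimizer of $\sum_{i\le n}(y_i-f(w,x_i))^2$ over $W$. An estimator is *weakly* or *strongly consistent* if, for every $w_0$, it converges to $w_0$ in probability or almost surely, respectively.

With $w_0$ fixed, write

$$h_i(w)=f(w,x_i)-f(w_0,x_i),\qquad D_n(w)=D_n(w,w_0),\qquad M_n(w)=\sum_{i\le n}e_ih_i(w).$$

Comparing the sums of squares at $\hat w_n$ and $w_0$ gives

$$D_n(\hat w_n)\le 2M_n(\hat w_n). \tag{2}$$

We also put $\Delta_n(\delta)=\inf\{D_n(w):|w-w_0|\ge\delta\}$. The letter $C$ denotes constants that may change between occurrences but never depend on the design or the sample size.

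## 3 A Standard Form for Arbitrary Designs

Let $S\subset\mathbb R^{d'}$ and $X\subset\mathbb R^m$ be compact, and let $h$ be real analytic on a neighborhood of $S\times X$. A design determines how each function $h(s,\cdot)$ should be normalized. To treat all designs together, we allow every normalization and consider

$$\mathcal H=\{c\,h(s,\cdot):c\in\mathbb R,\ s\in S\}.$$

**Theorem 3.1 (Uniform standard form).** There are positive numbers $\gamma_1,\gamma_2,\ldots$, depending only on $(h,S,X)$, such that

$$\sum_{l>L}\gamma_l\le C\exp(-L^{1/m}/C)\qquad(L\ge0),$$

and such that every finite nonempty $\mathcal G\subset\mathcal H$ admits Borel functions $\psi_l\colon X\to\mathbb R$ with the following properties.

1. *Domination*: For each $l$ there is $g_l\in\mathcal G$ with $|\psi_l|\le|g_l|$ on $X$.
2. *Expansion*: Every $g\in\mathcal G$ equals $\sum_lc_l(g)\psi_l$ on $X$, with real coefficients satisfying $|c_l(g)|\le\gamma_l$.

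The proof is in Appendix A. The functions $\psi_l$ adapt to $\mathcal G$, while the bounds $\gamma_l$ do not. Put $\Gamma=\sum_l\gamma_l$.

**Corollary 3.2.** For $x_1,\ldots,x_n\in X$, let $\mathcal H_n=\{g\in\mathcal H:\sum_{i\le n}g(x_i)^2\le1\}$. Then

$$\mathbb E\sup_{g\in\mathcal H_n}\Big(\sum_{i\le n}e_ig(x_i)\Big)^2\le\Gamma^2\sigma^2,\qquad\sum_{i\le n}\sup_{g\in\mathcal H_n}g(x_i)^2\le\Gamma^2.$$

*Proof.* Let $\mathcal G\subset\mathcal H_n$ be finite. The expansion gives

$$\max_{g\in\mathcal G}\Big|\sum_ie_ig(x_i)\Big|\le\sum_l\gamma_l\Big|\sum_ie_i\psi_l(x_i)\Big|,\qquad\max_{g\in\mathcal G}|g(x_i)|\le\sum_l\gamma_l|\psi_l(x_i)|.$$

Domination gives $\sum_i\psi_l(x_i)^2\le1$, so $\sum_ie_i\psi_l(x_i)$ has $L^2$ norm at most $\sigma$. Minkowski's inequality now proves both bounds for $\mathcal G$. Let $\mathcal G$ increase to a countable subset of $\mathcal H_n$ that is dense in the uniform norm, and apply monotone convergence. ∎

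For a linear space of functions, these inequalities hold with the dimension in place of $\Gamma^2$. Here the span of $\mathcal H$ is usually infinite-dimensional.

## 4 The Consistency Theorem

**Assumption 4.1.** The sets $W$ and $X$ are compact, and $f$ is real analytic on a neighborhood of $W\times X$.

This covers sums of exponentials, logistic growth curves, and neural networks with tanh, softplus or GELU activations, whenever parameters and inputs are bounded. We impose no rank condition, and $w_0$ may lie on the boundary.

**Theorem 4.2.** Under Assumption 4.1 there is a constant $\kappa=\kappa(f,W,X)$ such that the following hold for every design and every $w_0\in W$.

1. *Expectation of the total error*: For all $n$,
$$\mathbb E\,D_n(\hat w_n,w_0)\le\kappa\sigma^2.$$
2. *Sufficiency of Wu's condition*: If (1) holds, then $\hat w_n$ is weakly consistent. Moreover, there are times $n_1<n_2<\cdots$, depending only on the model and the design, such that the estimator equal to $\hat w_{n_j}$ for $n_j\le n<n_{j+1}$ is strongly consistent.
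3. *Almost sure asymptotics*: Suppose that the errors are independent and $\sup_i\mathbb E|e_i|^p<\infty$ for some $p>2$. Then almost surely
$$\limsup_{n\to\infty}\frac{D_n(\hat w_n,w_0)}{\log\log n}\le16(m+1)\sigma^2.$$
In particular, $\hat w_n\to w_0$ almost surely if $\Delta_n(\delta)/\log\log n\to\infty$ for every $\delta>0$.

We prove the first two parts here and the third in Appendix B.

*Proof of parts 1 and 2.* Take $S=W\times W$ and $h((w,w'),x)=f(w,x)-f(w',x)$. Let $\xi=\sup_{g\in\mathcal H_n}|\sum_{i\le n}e_ig(x_i)|$. Then $|M_n(w)|\le\xi\sqrt{D_n(w)}$ for all $w$, so (2) yields $D_n(\hat w_n)\le4\xi^2$. Corollary 3.2 gives part 1 with $\kappa=4\Gamma^2$. By Markov's inequality,

$$\mathbb P(|\hat w_n-w_0|\ge\delta)\le\kappa\sigma^2/\Delta_n(\delta). \tag{3}$$

Assume (1), and fix $\delta,R>0$. The compact sets

$$\{(w,w'):|w-w'|\ge\delta,\ D_n(w,w')\le R\}$$

decrease with $n$ and have empty intersection, so they are eventually empty. Thus $\Delta_n(\delta)\to\infty$ uniformly in $w_0$, and (3) proves weak consistency. Choose increasing $n_j$ with $\Delta_{n_j}(1/j)\ge2^j$ for every $w_0$. Then (3) and the Borel–Cantelli lemma give $\hat w_{n_j}\to w_0$ almost surely. ∎

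**Corollary 4.3.** Under Assumption 4.1, with independent $N(0,\sigma^2)$ errors, the following are equivalent:

- condition (1) holds;
- least squares is weakly consistent;
- some estimator is weakly consistent;
- some estimator is strongly consistent.

*Proof.* Only Wu's necessity statement remains. If $D_n(w,w')$ is bounded for some $w\ne w'$, the corresponding laws of $(y_i)_{i\ge1}$ are equivalent (Kakutani, 1948). A weakly consistent estimator would have a subsequence converging almost surely to both $w$ and $w'$. ∎

**Remark 4.4.** For non-identifiable models, put $W_0=\{w:\sup_nD_n(w,w_0)<\infty\}$. Apply the argument for part 2 to the compact set $\{w:\operatorname{dist}(w,W_0)\ge\delta\}$. It shows that $\operatorname{dist}(\hat w_n,W_0)\to0$ in probability for every design.

## 5 Implications of the Standard Form

Theorem 3.1 is not specific to squared error. We record two further consequences.

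### 5.1 Maximum Likelihood

Let $W$, $X$ and $Y$ be compact subsets of Euclidean spaces. Let $q(y\mid w,x)$ be probability densities with respect to a fixed finite measure on $Y$, and suppose that $q$ is positive and analytic near $W\times X\times Y$. Softmax classifiers with analytic logits are an example. We observe independent $y_i\sim q(\cdot\mid w_0,x_i)$, and put

$$\mathrm{KL}_n(w)=\sum_{i\le n}\mathrm{KL}\big(q(\cdot\mid w_0,x_i)\,\|\,q(\cdot\mid w,x_i)\big).$$

**Corollary 5.1.** The maximum likelihood estimator $\tilde w_n$ satisfies $\mathbb E\,\mathrm{KL}_n(\tilde w_n)\le C$. It is weakly consistent for every design that admits a weakly consistent estimator.

*Proof.* Apply Theorem 3.1 on $X\times Y$ to the functions $g_w=\log\big(q(y\mid w,x)/q(y\mid w_0,x)\big)$, with $s=(w,w_0)$. Put $Z_i=(x_i,y_i)$ and

$$\xi=\sup\Big\{\Big|\sum_{i\le n}\big(g(Z_i)-\mathbb Eg(Z_i)\big)\Big|:g\in\mathcal H,\ \sum_{i\le n}\mathbb Eg(Z_i)^2\le1\Big\}.$$

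By domination and independence, each $\sum_i\psi_l(Z_i)$ has variance at most one. The proof of Corollary 3.2 therefore gives $\mathbb E\xi^2\le\Gamma^2$.

The $g_w$ are uniformly bounded, so $g_w^2\le C(\exp(g_w)-1-g_w)$. Taking expectations gives $\sum_i\mathbb Eg_w(Z_i)^2\le C\,\mathrm{KL}_n(w)$. At $w=\tilde w_n$ we have $\sum_ig_w(Z_i)\ge0$, whence $\mathrm{KL}_n(\tilde w_n)\le\xi\sqrt{C\,\mathrm{KL}_n(\tilde w_n)}$. This proves the bound.

If a consistent estimator exists, Kakutani's theorem forces $\mathrm{KL}_n(w)\to\infty$ for all $w\ne w_0$. Conclude as in Theorem 4.2(2). ∎

### 5.2 Compression of Data Sets

The second inequality of Corollary 3.2 bounds the *total sensitivity* of Langberg and Schulman (2010), who introduced it to approximate sums with small relative error. For analytic losses we obtain approximations of polylogarithmic size.

**Corollary 5.2.** Let $f\ge0$ satisfy Assumption 4.1. For any $x_1,\ldots,x_n\in X$, put $\bar f(w)=\frac1n\sum_if(w,x_i)$. For every $0<\epsilon<1/2$ there is a probability vector $\pi$ with at most $C\log^m(1/\epsilon)$ nonzero entries such that

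$$\Big|\sum_i\pi_if(w,x_i)-\bar f(w)\Big|\le\epsilon\bar f(w)\qquad\text{for all }w\in W.$$

*Proof.* Parameters with $\bar f(w)=0$ impose no constraint. Apply Theorem 3.1 to a finite set $\mathcal G$ of functions $f(w,\cdot)/\bar f(w)$. Each $|\psi_l|$ has average at most one over the data. Choose $L\le C\log^m(1/\epsilon)$ with $\sum_{l>L}\gamma_l\le\epsilon/2$, and put $T=\sum_{l>L}\gamma_l|\psi_l|$.

By Carathéodory's theorem, some $\pi$ with at most $L+2$ nonzero entries reproduces the averages of $\psi_1,\ldots,\psi_L,T$. Its error on any $g\in\mathcal G$ is at most twice the average of $T$, hence at most $\epsilon$. The probability vectors with at most $L+2$ nonzero entries form a compact set. The finite intersection property therefore gives one that works for all $w$. ∎

Compactness matters here. With unbounded weights, even a sigmoid loss admits no such compression (Tolochinsky et al., 2022).

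## 6 Counterexamples

In this section the errors are independent standard Gaussians.

### 6.1 Failure of Almost Sure Convergence

In linear regression, (1) makes least squares strongly consistent (Lai et al., 1978). This already fails for a cubic model with one parameter.

**Proposition 6.1.** Let $W=[-1,2]$, $X=\{0,1\}$, $w_0=0$ and

$$f(w,x)=(1-x)w+xw^2(1-w).$$

Choose a design with $x_1=0$ in which the number $N_0$ of zeros among $x_1,\ldots,x_n$ satisfies $N_0\sim\log\log n$. Then $D_n(w,w')\ge N_0(w-w')^2$, but almost surely $\hat w_n>1$ infinitely often.

*Proof.* The inequality is immediate. Let $N_1=n-N_0$, and let $\bar y_0,\bar y_1$ be the mean responses at the two design points. Both means tend to zero almost surely. Least squares minimizes

$$R_n(w)=N_0(\bar y_0-w)^2+N_1\big(\bar y_1-w^2(1-w)\big)^2.$$

By the law of the iterated logarithm, almost surely there are infinitely many $n$ with $\bar y_1<0$ and $N_1\bar y_1^2\ge\frac32\log\log n$. For these $n$ we have $R_n(w)\ge\frac32\log\log n$ whenever $w\le1$, because then $w^2(1-w)\ge0$.

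Along the same sequence, the equation $w^2(1-w)=\bar y_1$ eventually has a solution $w_n\in(1,2)$, and $w_n\to1$. Hence $R_n(w_n)\sim\log\log n$, and the minimizer exceeds $1$. ∎

So the condition $\Delta_n(\delta)/\log\log n\to\infty$ cannot be weakened to a positive lower limit.

This example also satisfies the three hypotheses of Jacob (2010, Proposition 3.1), which asserts strong consistency. The model is Lipschitz in $w$, we have $\Delta_n(\delta)\to\infty$, and telescoping gives

$$\sup_{|w|\ge\delta}\sum_i\frac{h_i(w)^2}{D_i(w)^2}\le\frac2{\delta^2}.$$

That proposition therefore needs an additional hypothesis.

### 6.2 Smooth Models and Unbounded Designs

**Proposition 6.2.** Let $W=[0,1]$. In each of the following settings there is a model and design satisfying (1) for which no estimator is weakly consistent:

(a) $f$ is $C^\infty$ on $\mathbb R^2$ and the design lies in $[0,1]$;

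(b) $f$ is real analytic on $\mathbb R^2$ and $x_i=i$.

*Proof.* We encode the problem of detecting a weak signal along a path in a binary tree, and use the second moment argument of Arias-Castro et al. (2008).

Identify a Cantor set $E\subset[1/2,1]$ with $\{0,1\}^{\mathbb N}$, and put $E_0=E\cup\{0\}$. For each nonempty binary word, choose a continuous function on $W$ equal to $1/2$ at the points of $E$ beginning with that word, and to zero on the rest of $E_0$. Let $\chi(w)=\operatorname{dist}(w,E_0)$. Form a sequence $\varphi_1,\varphi_2,\ldots$ containing each word's function once, and each of $\chi(w)$ and $w\chi(w)$ infinitely often.

For $w\ne w'$ we have $\sum_j(\varphi_j(w)-\varphi_j(w'))^2=\infty$. If both points lie in $E_0$, infinitely many words separate them. Otherwise $\chi$ or $w\chi$ does.

Choose polynomials $P_j$ with $P_j(0)=0$ and $|P_j-\varphi_j|\le2^{-j}$ on $W$. The same sum diverges for the $P_j$. If $w,w'\in E$ have a longest common prefix of length $t$, then

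$$\sum_j|P_j(w)P_j(w')|\le t/4+2. \tag{4}$$

For (a), take smooth functions $\beta_j$ with disjoint supports and $\beta_j(1/j)=1$, and set

$$f(w,x)=\sum_jN_j^{-1/2}P_j(w)\beta_j(x).$$

Choose the integer $N_j$ so large that the $j$th term has $C^j$ norm at most $2^{-j}$ on $[-j,j]^2$. The design visits the points $1/j$ in turn, repeating each one $N_j$ times.

For (b), set

$$f(w,x)=\sum_jP_j(w)\,\frac{\sin\pi(x-j)}{\pi(x-j)}\,\Big(\frac xj\Big)^{N_j}.$$

Here $N_j$ is so large that the $j$th term has modulus at most $2^{-j}$ for complex $w,x$ with $|w|,|x|\le j/2$. Then $f$ is entire and $f(w,j)=P_j(w)$.

In both cases (1) holds and $f(0,\cdot)=0$. Let $\nu$ be the fair coin-tossing measure on $E$. Let $\Lambda_n$ be the likelihood ratio of $\int\mathbb P_w\,d\nu(w)$ to $\mathbb P_0$ for the first $n$ observations. By (4),

$$\mathbb E_0\Lambda_n^2=\iint\exp\Big(\sum_{i\le n}f(w,x_i)f(w',x_i)\Big)d\nu(w)\,d\nu(w')\le\sum_{t\ge0}2^{-t-1}\exp(t/4+2)<\infty.$$

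Suppose an estimator is consistent, and let $A_n$ be the event that it exceeds $1/4$. Then $\mathbb P_0(A_n)\to0$ and $\int\mathbb P_w(A_n)\,d\nu\to1$. By Cauchy–Schwarz, however, this integral is at most $(\mathbb E_0\Lambda_n^2)^{1/2}\,\mathbb P_0(A_n)^{1/2}\to0$. ∎

## 7 Discussion

We now place the results among earlier work in statistics and analytic geometry, and describe what they leave open.

### 7.1 Consistency Conditions in Nonlinear Regression

Jennrich (1969) proved consistency when $D_n/n$ converges uniformly to a limit that separates parameters. Wu (1981) allowed slower growth under side conditions, and Lai (1994) and Skouras (2000) developed related conditions for stochastic regressors. Van de Geer (1990) and Pollard and Radchenko (2006) use entropy bounds. For a Lipschitz parametric model with sub-Gaussian errors, a covering argument gives $D_n(\hat w_n)=O_{\mathrm P}(\log n)$, which does not reach (1).

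Pronzato (2009, 2010) obtained logarithmic and iterated logarithmic growth conditions when the design space is finite. This is the closest precedent for Theorem 4.2(3). When the functions $f(w,\cdot)$ span a finite-dimensional space, as for finite $X$ or polynomial $f$, Theorem 4.2(1) follows by projecting the noise onto that space. Our theorem removes this finiteness.

For identically distributed data, the control of likelihood ratios through normalized classes goes back at least to Liu and Shao (2003). Watanabe (2009) obtains such control for analytic models by resolution of singularities, with constants that depend on the sampling distribution.

### 7.2 Finiteness in Analytic Families

The ideal of Taylor coefficients used in Appendix A is the Bautin ideal (Françoise and Yomdin, 1997). Normalization of holomorphic families appears in Cluckers et al. (2020), and uniform Weierstrass-type decompositions appear in Binyamini and Novikov (2016). Our induction follows the proof of Rückert's basis theorem. Aschenbrenner (2004) likewise uses Weierstrass division to obtain uniform bounds over valuation rings.

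For vectors in a finite-dimensional space, Theorem A.3 reduces to the existence of barycentric spanners (Awerbuch and Kleinberg, 2008). For analytic families we need generators selected from an arbitrarily rescaled list, with bounds independent of the list and the scalings. We are not aware of an earlier statement of this form.

### 7.3 Open Questions

The constant $\kappa$ comes from compactness, and we give no estimate for it. Explicit bounds for sums of exponentials or tanh networks would make (3) usable at finite sample sizes. We have also not determined the best constant in Theorem 4.2(3). Finally, our designs are deterministic. For adaptive designs a different criterion is required, since (1) does not suffice for least squares even in linear models (Lai and Wei, 1982).

## 8 Conclusion

For analytic models on compact spaces, Wu's necessary condition is sufficient: least squares is consistent in probability as soon as the design separates every pair of parameters. Almost sure convergence of least squares requires, in the worst case, separation faster than $\log\log n$. The positive results rest on one geometric fact, that any finite list of rescaled members of a compact analytic family is locally generated by boundedly many of them with bounded coefficients.

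## Appendix A. Geometric Foundations of the Standard Form

This appendix proves Theorem 3.1. We first work with complex germs, and return to real functions in Section A.4.

### A.1 Initial Setup

Let $\mathcal O_m$ be the ring of holomorphic germs at $0\in\mathbb C^m$, with $\mathcal O_0=\mathbb C$.

**Definition A.1.** A set $\mathcal F\subset\mathcal O_m^r$ is an *analytic family* if it is contained in a finite union of sets $\{F(\cdot,s):s\in S\}$. Here each $S$ is a compact subset of some $\mathbb C^{d'}$, and $F$ is a holomorphic $\mathbb C^r$-valued map near $\{0\}\times S$. We write $\mathbb C\mathcal F$ for the set of all scalar multiples of members of $\mathcal F$.

A set $\mathcal E\subset\mathcal O_m^r$ is *uniformly generated* if there are an integer $K$ and an analytic family $\mathcal B\subset\mathcal O_m$ with the following property. Every finite list $g_1,\ldots,g_N\in\mathcal E$ has an index set $J\subset\{1,\ldots,N\}$, with $|J|\le K$, such that

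$$g_i=\sum_{j\in J}b_{ij}g_j\quad\text{with }b_{ij}\in\mathcal B,\qquad i=1,\ldots,N.$$

We use four elementary facts.

- The members of an analytic family are holomorphic and uniformly bounded on a common polydisk, by compactness of $S$.
- Analytic families are closed under finite unions, coordinate projections and linear changes of variables. Taking products of parameter sets shows closure under elementwise sums and under multiplication by scalar-valued analytic families. Bounded sets of constants are analytic families.
- If $\mathcal F,\mathcal F'$ are analytic families, then $\mathbb C\mathcal F+\mathbb C\mathcal F'\subset\mathbb C\mathcal F''$ for an analytic family $\mathcal F''$. Indeed, factoring out the larger scalar leaves $tF+t'F'$ with $|t|,|t'|\le1$.
- Uniform generation passes to subsets and to finite unions. For a union, split the list, combine the index sets, and take the union of the coefficient families together with $0$.

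### A.2 Resolution of Singularities

We use two classical results. First, an increasing sequence of coherent ideal sheaves on a complex manifold is locally stationary (Grauert and Remmert, 1984, Ch. 5). Second, near a point where its stalk is nonzero, such a sheaf can be principalized. That is, there is a proper surjective holomorphic map from a manifold onto a neighborhood of the point, under which the pulled-back ideal is locally generated by a monomial (Hironaka, 1964; Bierstone and Milman, 1997).

The next lemma is our version of the divisibility step in Section 2.1. It involves no sampling distribution.

**Lemma A.2.** Let $F(z,s)$ be a nonzero holomorphic germ at $(0,s_0)\in\mathbb C^m\times\mathbb C^{d'}$. There is a proper surjective holomorphic map $\varpi\colon\mathcal M\to U$ from a manifold onto a neighborhood of $s_0$, such that every point of $\mathcal M$ is the origin of a chart in which

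$$F(z,\varpi(u))=u^kA(z,u).$$

Here $A$ is holomorphic near $(0,0)$, and $A(\cdot,0)$ is nonzero in $\mathcal O_m$.

*Proof.* Expand $F=\sum_\alpha c_\alpha(s)z^\alpha$ on a product of polydisks. By local stationarity, the $c_\alpha$ generate a nonzero coherent ideal sheaf near $s_0$. Let $\varpi$ principalize it.

In a chart we have $c_\alpha\circ\varpi=u^ka_\alpha$, where the germs $a_\alpha$ generate the unit ideal. So $a_\alpha(0)\ne0$ for some $\alpha$. Every term of the convergent Taylor series of $F(z,\varpi(u))$ is divisible by $u^k$. The quotient $A$ therefore converges, and $A(z,0)=\sum_\alpha a_\alpha(0)z^\alpha\ne0$. ∎

### A.3 Uniform Generation

**Theorem A.3.** If $\mathcal F\subset\mathcal O_m^r$ is an analytic family, then $\mathbb C\mathcal F$ is uniformly generated.

*Proof.* Call this statement $P(m,r)$. For $P(0,1)$, select an entry of largest modulus, so that all coefficients lie in the closed unit disk. The theorem follows by induction from the next two steps.

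*Step 1: $P(m,1)$ and $P(m,r-1)$ imply $P(m,r)$.* Given $g_1,\ldots,g_N\in\mathbb C\mathcal F$, apply $P(m,1)$ to their first coordinates. This gives a set $J_1$ of bounded size, and coefficients $a_{ij}$ in a fixed analytic family, such that

$$\tilde g_i=g_i-\sum_{j\in J_1}a_{ij}g_j$$

has first coordinate zero. By Section A.1, the vector of its other coordinates lies in $\mathbb C\tilde{\mathcal F}$, for an analytic family $\tilde{\mathcal F}\subset\mathcal O_m^{r-1}$ depending only on $\mathcal F$.

Now $P(m,r-1)$ gives $\tilde g_i=\sum_{l\in J_2}b_{il}\tilde g_l$, where $J_2$ has bounded size and the $b_{il}$ lie in a fixed analytic family. Hence

$$g_i=\sum_{j\in J_1}\Big(a_{ij}-\sum_{l\in J_2}b_{il}a_{lj}\Big)g_j+\sum_{l\in J_2}b_{il}g_l. \tag{5}$$

The coefficients are sums of boundedly many products of members of fixed analytic families. They therefore lie in a fixed analytic family, and $J=J_1\cup J_2$ is as required.

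*Step 2: if $P(m-1,r)$ holds for every $r$, then $P(m,1)$ holds.* We may assume $\mathcal F=\{F(\cdot,s):s\in S\}$. Around each $s_0\in S$, either all these germs vanish or Lemma A.2 applies. In the second case, a small compact neighborhood of $s_0$ has compact preimage under $\varpi$. Since uniform generation passes to subsets and finite unions, it suffices to treat

$$\mathbb C\{A(\cdot,u):u\in V\},$$

where $A$ is as in the lemma and $V$ is a compact neighborhood of $0$ of our choosing. The monomial $u^k$ has been absorbed into the scalar.

After a linear change of $z=(z',z_m)$, the function $A((0,z_m),0)$ has finite order $\mu\ge0$ at zero. We divide $A(z,u)$ by $A(z,v)$ in the ring of germs in $(z,u,v)$. The Weierstrass division theorem gives

$$A(z,u)=Q(z,u,v)A(z,v)+\sum_{t=0}^{\mu-1}R_t(z',u,v)z_m^t, \tag{6}$$

with $Q$ and the $R_t$ holomorphic. Choose $V$ so small that (6) holds near $\{0\}\times V\times V$.

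Let $g_i=c_iA(\cdot,u_i)$ with $u_i\in V$. Relabel so that $|c_1|$ is largest. We may assume $c_1\ne0$. The germs $q_i=(c_i/c_1)Q(\cdot,u_i,u_1)$ lie in a fixed analytic family, and (6) gives

$$g_i-q_ig_1=\sum_{t<\mu}c_iR_t(z',u_i,u_1)z_m^t.$$

If $\mu=0$ we are done. Otherwise the coefficient vectors on the right are scalar multiples of members of the analytic family

$$\{(R_t(\cdot,u,v))_{t<\mu}:u,v\in V\}\subset\mathcal O_{m-1}^\mu.$$

By $P(m-1,\mu)$ we obtain

$$g_i-q_ig_1=\sum_{l\in J_2}b_{il}(g_l-q_lg_1),$$

where $J_2$ has bounded size and the $b_{il}$ lie in a fixed analytic family in $\mathcal O_{m-1}\subset\mathcal O_m$. Rearranging as in (5), with $J_1=\{1\}$, completes the proof. ∎

### A.4 Proof of Theorem 3.1

Extend $h$ holomorphically to a complex neighborhood of $S\times X$. For each $z_0\in X$, apply Theorem A.3 to the germs $h(s,z_0+\cdot)$, $s\in S$. Choose a polydisk about $z_0$ on which these functions, and the members of the resulting family $\mathcal B$, are holomorphic and uniformly bounded.

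Finitely many of the concentric polydisks of half the radius cover $X$. Index them by $\nu$. Write $z_\nu$ for the centers, $\rho_\nu$ for the full radii, $K_\nu$ for the numbers of generators, and $B_\nu>0$ for the bounds on $\mathcal B$. Partition $X$ into Borel sets $X_\nu$ on which $\|x-z_\nu\|_\infty\le\rho_\nu/2$. None of these choices depends on $\mathcal G$.

Given $\mathcal G$, Theorem A.3 supplies $g_{\nu1},\ldots,g_{\nu K_\nu}\in\mathcal G$, with repetitions if needed, such that each $g\in\mathcal G$ satisfies $g=\sum_jb_{\nu j}g_{\nu j}$ near $z_\nu$. By the identity theorem this holds on the whole polydisk, where $|b_{\nu j}|\le B_\nu$. Cauchy's estimates give

$$b_{\nu j}(z)=\sum_\alpha b_{\nu j\alpha}\Big(\frac{2(z-z_\nu)}{\rho_\nu}\Big)^\alpha,\qquad|b_{\nu j\alpha}|\le\gamma_{\nu j\alpha}:=B_\nu2^{-|\alpha|}.$$

Define

$$\psi_{\nu j\alpha}(x)=\mathbf 1_{X_\nu}(x)\Big(\frac{2(x-z_\nu)}{\rho_\nu}\Big)^\alpha g_{\nu j}(x).$$

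Then $|\psi_{\nu j\alpha}|\le|g_{\nu j}|$ on $X$. Taking real parts gives $g=\sum(\operatorname{Re}b_{\nu j\alpha})\psi_{\nu j\alpha}$ on $X$.

Finally, enumerate the triples $(\nu,j,\alpha)$ by increasing $|\alpha|$. There are $O(t^m)$ triples with $|\alpha|\le t$, and the remaining $\gamma_{\nu j\alpha}$ sum to $O(t^{m-1}2^{-t})$. This proves the tail bound. ∎

## Appendix B. Almost Sure Asymptotics

This appendix proves Theorem 4.2(3). We divide time into polylogarithmically many blocks on which $1+D_n$ varies by at most a factor of two, and apply Corollary 3.2 on each block.

### B.1 Blocks and Leverages

**Lemma B.1.** Let $N\ge2$. The indices of any design of length at most $N$ can be partitioned into at most $C\log^{m+1}N$ intervals $[a,b]$, each satisfying

$$1+D_b(w)\le2(1+D_a(w))\qquad\text{for all }w\in W.$$

*Proof.* We combine Taylor approximation with the familiar determinant doubling argument for linear models. With the partition from Section A.4, put

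$$\phi_{\nu\alpha}(x)=\mathbf 1_{X_\nu}(x)\big(\sqrt2(x-z_\nu)/\rho_\nu\big)^\alpha.$$

Then $|\phi_{\nu\alpha}|\le2^{-|\alpha|/2}$. By Cauchy's estimates, $f(w,x)-f(w_0,x)=\langle\theta(w),\phi(x)\rangle$ with $|\theta_{\nu\alpha}|\le C2^{-|\alpha|/2}$. Rescale so that $\|\theta\|_2\le1$ and $\|\phi\|_2\le C$.

Truncate $\theta$ and $\phi$ at degree $C\log N$. This leaves $r\le C\log^mN$ coordinates. For a large enough constant, the sums $\tilde D_n(w)=\sum_{i\le n}\langle\theta(w),\phi(x_i)\rangle^2$ satisfy $|\tilde D_n-D_n|\le1/5$ for all $n\le N$.

Let $V_n=I+\sum_{i\le n}\phi(x_i)\phi(x_i)^{\mathsf T}$, and group the indices by the integer part of $\log_{3/2}\det V_n$. The determinant is nondecreasing and lies between $1$ and $(1+CN)^r$. So the groups are intervals, and there are at most $C\log^{m+1}N$ of them.

For a group $[a,b]$, the eigenvalues of $V_a^{-1}V_b$ are at least one and have product less than $3/2$. Hence $V_b\preceq\frac32V_a$. Evaluating at $\theta(w)$ gives $\tilde D_b\le\frac32\tilde D_a+\frac12$. Therefore $D_b\le\frac32D_a+1$, which implies the claim. ∎

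Define

$$\ell_i=\sup_w\frac{h_i(w)^2}{1+D_i(w)}\le1,\qquad M_n^I(w)=\sum_{i\in I,\ i\le n}e_ih_i(w).$$

**Lemma B.2.** Suppose that the errors are independent. If $|I|\le N$ and $N\ge2$, then

$$\sum_{i\in I}\ell_i\le C\log^{m+1}N,\qquad\mathbb E\sup_{n,w}\frac{M_n^I(w)^2}{1+D_n(w)}\le C\sigma^2\log^{m+1}N.$$

Consequently, for every $q>1$ we have $\#\{i:\ell_i>\eta\}\le C_q\eta^{-q}$ for $0<\eta\le1$, and $\sum_i\ell_i^q<\infty$.

*Proof.* Deleting the indices outside $I$ only decreases the denominators, so we may assume that $I$ is the whole design. On a block $[a,b]$ from Lemma B.1 we have $1+D_n\ge(1+D_b)/2$. The functions

$$\frac{f(w,\cdot)-f(w_0,\cdot)}{\sqrt{1+D_b(w)}}$$

belong to $\mathcal H_b$. By Corollary 3.2, the block contributes at most $2\Gamma^2$ to the first sum. The process $\sup_w|M_n(w)|/\sqrt{1+D_b(w)}$, for $n\le b$, is a submartingale. By Doob's inequality and Corollary 3.2, the block contributes at most $8\Gamma^2\sigma^2$ to the expectation. Summing over blocks proves both bounds.

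If $N\ge2$ indices have $\ell_i>\eta$, then $N\eta\le C\log^{m+1}N\le C_qN^{1-1/q}$. This gives the counting bound. Summability follows by using that bound, with an exponent strictly between $1$ and $q$, at dyadic values of $\eta$. ∎

### B.2 Proof of Theorem 4.2(3)

We use two inequalities for the partial sums $T_n$ of independent centered random elements of $C(W)$. Ottaviani's inequality (Ledoux and Talagrand, 1991, Lemma 6.2) states that

$$\mathbb P\Big(\max_{n\le b}\|T_n\|>s+t\Big)\,\min_{n\le b}\mathbb P(\|T_b-T_n\|\le s)\le\mathbb P(\|T_b\|>t).$$

If the summands have norm at most $\beta$ and $\sup_w\operatorname{Var}T_b(w)\le\sigma^2$, then Klein and Rio (2005, Theorem 1.1) show that

$$\mathbb P(\|T_b\|\ge\mathbb E\|T_b\|+t)\le\exp\Big(-\frac{t^2}{2\sigma^2+4\beta\,\mathbb E\|T_b\|+3\beta t}\Big).$$

Put $\Xi_n=\sup_w|M_n(w)|/\sqrt{1+D_n(w)}$. By (2), the quantity $D=D_n(\hat w_n)$ satisfies $D-1\le D^2/(1+D)\le4\Xi_n^2$. It therefore suffices to prove

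$$\limsup_n\frac{\Xi_n^2}{\log\log n}\le4(m+1)\sigma^2\quad\text{almost surely.} \tag{7}$$

*Truncation.* Indices with $\ell_i=0$ contribute nothing and may be ignored. Choose $\tau\in(0,1/2)$ with $p(1/2-\tau)>1$, and let $e_i'=e_i\mathbf 1\{|e_i|>\ell_i^{\tau-1/2}\}$. The moment assumption and Lemma B.2 give

$$\sum_i\sqrt{\ell_i}\,\mathbb E|e_i'|\le C\sum_i\ell_i^{\,\tau+p(1/2-\tau)}<\infty.$$

For $i\le n$ we have $|h_i(w)|\le\sqrt{\ell_i(1+D_n(w))}$. Replacing $e_i$ by $e_i-e_i'+\mathbb Ee_i'$ therefore changes every $\Xi_n$ by at most $\sum_i\sqrt{\ell_i}\,|e_i'-\mathbb Ee_i'|$, which is almost surely finite. The new errors are independent and centered, with variances at most $\sigma^2$. In proving (7) we may thus assume

$$\sqrt{\ell_i}\,|e_i|\le2\ell_i^\tau. \tag{8}$$

*Large leverages.* For $j\ge2$, let $I_j=\{i:\ell_i^\tau>j^{-2}\}$. Lemma B.2 gives $|I_j|\le Cj^{4/\tau}$. Together with Markov's inequality, it also gives, for any $\epsilon>0$,

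$$\mathbb P\Big(\sup_{n,w}\frac{|M_n^{I_j}(w)|}{\sqrt{1+D_n(w)}}>\epsilon j\Big)\le\frac{C\sigma^2\log^{m+1}j}{\epsilon^2j^2}. \tag{9}$$

These probabilities are summable in $j$.

*Small leverages.* Let $N_j=\lfloor\exp(\exp(j^2))\rfloor$. Lemma B.1 partitions $\{1,\ldots,N_j\}$ into at most $C\exp((m+1)j^2)$ blocks. For one block $[a,b]$, put

$$T_n(w)=\sum_{i\le n,\ i\notin I_j}\frac{e_ih_i(w)}{\sqrt{1+D_b(w)}},\qquad0\le n\le b.$$

By (8), the summands have norm at most $\beta=2j^{-2}$. Also $\operatorname{Var}T_b(w)\le\sigma^2$. Corollary 3.2, with the unused errors set to zero, gives $\mathbb E\|T_b-T_n\|\le\Gamma\sigma$ for $0\le n\le b$.

Apply Ottaviani's inequality with $s=2\Gamma\sigma$, followed by the Klein–Rio inequality. For fixed $c>0$ this yields

$$\mathbb P\Big(\max_{n\le b}\|T_n\|>3\Gamma\sigma+cj\Big)\le2\exp\Big(-\frac{c^2j^2}{2\sigma^2+8\Gamma\sigma j^{-2}+6cj^{-1}}\Big). \tag{10}$$

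If $c^2>2(m+1)\sigma^2$, the sum of (10) over all blocks and all $j$ is finite.

*Conclusion.* By (9), (10) and the Borel–Cantelli lemma, almost surely, for all large $j$ and all $n\le N_j$,

$$\Xi_n\le\epsilon j+\sqrt2\,(3\Gamma\sigma+cj).$$

If $N_{j-1}<n\le N_j$, then $\log\log n>(j-1)^2$. Letting $\epsilon\downarrow0$ and $c^2\downarrow2(m+1)\sigma^2$ along sequences proves (7).

Finally, $|\hat w_n-w_0|\ge\delta$ implies $D_n(\hat w_n)\ge\Delta_n(\delta)$. If $\Delta_n(\delta)/\log\log n\to\infty$, this almost surely happens only finitely often. ∎
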